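# THE PREDICTION ERROR OF THE LASSO CAN CROSS THAT OF LEAST SQUARES EXPONENTIALLY MANY TIMES

Claude

*Autonomous unpublished manuscript*

## Summary

In the normal linear model with a fixed design of full column rank $p$, the Lasso has smaller in-sample mean squared prediction error than least squares on an initial interval of penalties (Huang, 2003; Rosset & Zhu, 2004). We ask how many such intervals there can be. For every large $p$ we construct a model, with nearly collinear predictors, in which there are at least $2^{cp}$, where $c>0$ is an absolute constant. We then count the alternations between a risk below $1-\epsilon$ times, and a risk above $1+\epsilon$ times, that of least squares. For any convex penalty there are at most $\min(8/\epsilon^2,12\sqrt p/\epsilon)$. The Lasso attains this bound up to a constant factor when $p$ is large and $e^{-c\sqrt p}\le\epsilon\le c$. It follows that the expected number of selected variables, up to a penalty that still beats least squares, has worst-case total variation of exact order $p^{3/2}$.

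*Key words:* degrees of freedom; extended formulation; lasso; least squares estimator; prediction error.

## 1. Introduction

Let $y\sim N(X\beta^0,\sigma^2I_n)$, where $X$ is a fixed $n\times p$ matrix of rank $p$. The Lasso of Tibshirani (1996) is
$$\hat\beta(\gamma)=\arg\min_\beta\ \|y-X\beta\|^2+\gamma\|\beta\|_1 .$$
Its mean squared error in predicting an independent copy of $y$ is $n\sigma^2+R(\gamma)$, where
$$R(\gamma)=\mathrm E\|X\hat\beta(\gamma)-X\beta^0\|^2$$
is the risk. Least squares has risk $R(0)=p\sigma^2$.

Huang (2003) stated the following property, and Rosset & Zhu (2004) repaired its proof:

*For some $\gamma_0>0$, the inequality $R(\gamma)<R(0)$ holds throughout $(0,\gamma_0]$.*

Call a connected component of $\{\gamma>0:R(\gamma)<R(0)\}$ a *window*. The result says that a window opens at zero. The natural strengthening would be that it is the only one, or at least that there are few. This note determines how badly that can fail.

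There is some evidence for the strengthening. Mousavi, Maleki & Baraniuk (2015, Lemma 3.8) show that the risk of soft thresholding is quasi-convex, so an orthonormal design has one window. They also prove quasi-convexity of the limiting estimation error for independent Gaussian predictors. Ridge regression has at most $p$ windows on any design, because its excess risk is a rational function of $\gamma$ whose numerator has degree at most $2p$ and vanishes at zero.

The known irregularities of the Lasso concern other quantities. Rosset & Zhu (2004) use the fact that the path has at most about $3^p$ linear pieces, and Mairal & Yu (2012) construct data with $(3^p+1)/2$ pieces. That construction uses one specially chosen response, and a knot in the path need not make the risk change direction. Closest to our subject, Kaufman & Rosset (2014) give a numerical example in which the expected number of selected variables increases with $\gamma$; see also Janson, Fithian & Hastie (2015). We know of no earlier bounds on the number of windows for general designs, or on the worst-case size of this non-monotonicity.

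Our examples rest on the fact that a Lasso can imitate any penalty given by a small linear program. They borrow the folding construction of Ben-Tal & Nemirovski (2001), in the form developed by Kaibel & Pashkovich (2013) and Bogomolov *et al.* (2015). Stretching a polytope to force a path to follow one of its shadows or sections is an idea used by Gärtner, Jaggi & Maria (2012). That a small linear program can act on exponentially many scales was shown, for central paths, by Allamigeon *et al.* (2018).

Throughout, $Z$ is a standard normal vector of the dimension required, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $c,C$ are positive absolute constants that may change between occurrences.

## 2. Results and proofs

### 2.1. The number of windows

**Theorem 1.** *There is $c>0$ such that, for every sufficiently large $p$, some model with $p$ predictors of unit length has at least $2^{cp}$ windows.*

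To take account of the depth of the windows, fix $0<\epsilon<1$. We say that a model has $N$ *alternations with margin $\epsilon$* if there are $0<\gamma_1<\dots<\gamma_{2N}$ with
$$R(\gamma_j)\le(1-\epsilon)R(0)\quad(j\text{ odd}),\qquad R(\gamma_j)\ge(1+\epsilon)R(0)\quad(j\text{ even}).$$

**Theorem 2.** (i) *If a model has $N$ alternations with margin $\epsilon$, then*
$$N\le\min\Big(\frac8{\epsilon^2},\ \frac{12\sqrt p}{\epsilon}\Big).$$
*This remains true if $\|\beta\|_1$ is replaced by any finite convex penalty.*

(ii) *There is $c>0$ such that, for every sufficiently large $p$ and every $\epsilon$ with $e^{-c\sqrt p}\le\epsilon\le c$, some Lasso model with $p$ predictors of unit length has at least*
$$c\,\min\Big(\frac1{\epsilon^2},\ \frac{\sqrt p}{\epsilon}\Big)$$
*alternations with margin $\epsilon$.*

In this range the worst case is therefore known up to a constant factor, and no convex penalty is more irregular than the Lasso by more than that factor. The rate changes at $\epsilon=p^{-1/2}$.

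Write $\mathrm{df}(\gamma)$ for the expected number of non-zero components of $\hat\beta(\gamma)$.

**Corollary.** *If $R(\gamma_*)\le R(0)$, the total variation of $\mathrm{df}$ on $[0,\gamma_*]$ is at most $6p^{3/2}$. For every sufficiently large $p$ there are a model and such a $\gamma_*$ for which the increases of $\mathrm{df}$ on $[0,\gamma_*]$ add up to at least $cp^{3/2}$.*

The examples have $n=p$ and $\sigma=1$. Appending zero rows and rescaling gives any $n\ge p$ and any $\sigma$. Their columns are nearly collinear, and we make no claim that they are sparse or typical. We have no matching lower bound for $\epsilon<e^{-c\sqrt p}$, and no upper bound on the number of windows when no margin is required.

### 2.2. Proof of the upper bound

For a closed proper convex function $f$, put
$$\operatorname{prox}_f(z)=\arg\min_\theta\ \tfrac12\|z-\theta\|^2+f(\theta),\qquad \rho_f(\gamma)=\mathrm E\|\operatorname{prox}_{\gamma f}(Z)\|^2 .$$
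Express $X(\beta-\beta^0)/\sigma$ in an orthonormal basis of the column space of $X$, and call the result $\theta$. Then $R=\sigma^2\rho_f$, where $f(\theta)$ is the penalty divided by $2\sigma^2$. Conversely, if $L$ is an invertible $p\times p$ matrix, then
$$f(\theta)=\|L\theta+b\|_1\tag{1}$$
arises from the Lasso model with $X=\frac12L^{-1}$, $\beta^0=2b$ and $\sigma=1$.

**Proof of Theorem 2(i).** Let $f$ be finite and convex on $\mathbb R^p$. Write $x_\gamma=\operatorname{prox}_{\gamma f}(z)$ and $r_\gamma=z-x_\gamma$, and let
$$e_\gamma=\tfrac12\|r_\gamma\|^2+\gamma f(x_\gamma)$$
be the minimum value. As functions of $z$, both $x_\gamma$ and $r_\gamma$ are monotone and 1-Lipschitz, and $\nabla e_\gamma=r_\gamma$ (Moreau, 1965). Take $z=Z$ and put $W=\|Z\|^2-p$. Gaussian integration by parts gives
$$D(\gamma):=\mathrm E(Z^{\mathsf T}r_\gamma)=\mathrm E(\operatorname{div}r_\gamma)=\mathrm E(We_\gamma).$$
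Thus $0\le D\le p$, and
$$\rho_f(\gamma)=p+\mathrm E\|r_\gamma\|^2-2D(\gamma).\tag{2}$$

Let $\gamma<\gamma'$. Comparing the two minimization problems shows that $f(x_{\gamma'})\le f(x_\gamma)$. Since $x_\gamma$ is the projection of $z$ on the convex set $\{f\le f(x_\gamma)\}$, which contains $x_{\gamma'}$,
$$\|r_{\gamma'}-r_\gamma\|^2\le\|r_{\gamma'}\|^2-\|r_\gamma\|^2.\tag{3}$$

**Lemma 1.** *If $\rho_f(\gamma_*)\le p$, the increments $\Delta D$ over any partition of $[0,\gamma_*]$ satisfy*
$$\sum(\Delta D)^2\le2p^2,\qquad \sum|\Delta D|\le6p^{3/2}.$$

**Proof.** A subscript $*$ denotes the value at $\gamma_*$. By (2), $\mathrm E\|r_*\|^2\le2p$. The Cauchy–Schwarz inequality gives $(\Delta D)^2\le p\,\mathrm E\|\Delta r\|^2$, and summing (3) proves the first bound.

For the second, put $h_\gamma=e_\gamma-\gamma f(x_*)$. When $\gamma<\gamma'\le\gamma_*$,
$$e_{\gamma'}-e_\gamma\ge(\gamma'-\gamma)f(x_{\gamma'})\ge(\gamma'-\gamma)f(x_*).$$
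So $h_\gamma$ is non-decreasing on $[0,\gamma_*]$, from $0$ to $h_*=\frac12\|r_*\|^2$. Substituting $f(x_*)=(e_*-h_*)/\gamma_*$, we have
$$D(\gamma)=\mathrm E(Wh_\gamma)+\frac{\gamma}{\gamma_*}\{D(\gamma_*)-\mathrm E(Wh_*)\},$$
and hence $\sum|\Delta D|\le\mathrm E(|W|\,\|r_*\|^2)+p$.

The Gaussian Poincaré inequality gives $\operatorname{var}(\|r_*\|^2)\le4\mathrm E\|r_*\|^2\le8p$, so $\mathrm E\|r_*\|^4\le12p^2$. Since $\mathrm EW^2=2p$, the sum is at most $\sqrt{24}\,p^{3/2}+p$. Lemma 1 follows.

Now take $\gamma_*=\gamma_{2N-1}$. On each of the $N$ intervals $[0,\gamma_1],[\gamma_2,\gamma_3],\dots,[\gamma_{2N-2},\gamma_{2N-1}]$, the function $\rho_f$ falls by at least $\epsilon p$. By (2) and (3), $D$ rises by at least $\epsilon p/2$ on each. The two bounds of Lemma 1 give Theorem 2(i).

### 2.3. Penalties that the Lasso can imitate

A set has *size at most $m$* if it is a coordinate projection of a polyhedron described by at most $m$ variables and at most $m$ linear inequalities. An equation counts as two inequalities. The size of a function is that of its epigraph.

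**Lemma 2.** *Let $f:\mathbb R^d\to[0,\infty]$ be a proper convex function of size at most $m$. Let $0\le\tau\le m$, $p\ge6m+2$ and $\delta>0$, and let $\Gamma$ be a finite set of positive numbers. There is a Lasso model with $n=p$, $\sigma=1$ and columns of equal length such that*
$$\big|\{R(\gamma)-R(0)\}-\{\rho_f(\gamma)-\tau\}\big|<\delta\qquad(\gamma\in\Gamma).$$

**Proof.** Proximal maps are 1-Lipschitz. By dominated convergence, their pointwise convergence therefore implies convergence of the corresponding risks. We make finitely many successive approximations of this kind, each as accurate as we please on $\Gamma$.

*Step 1.* Adding unused variables if necessary, write $f(x)=\min\{w_1:(x,w)\in Q\}$, where $Q\subset\mathbb R^m$ is described by at most $m$ inequalities. Intersect $Q$ with a large cube. For given $z$ and $\gamma$, this leaves the proximal point unchanged once the cube contains an optimal $(x,w)$. We may thus assume that $Q$ is bounded and has at most $3m$ inequalities.

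*Step 2.* Choose $v_0\in\mathbb R^{m-d}$ with $\|v_0\|^2=m-\tau$. Write points of $\mathbb R^p$ as
$$\theta=(x,\ v_0+\eta w,\ v),\qquad v\in\mathbb R^{p-m},$$
where $\eta>0$. Put $g(\theta)=w_1$ if $(x,w)\in Q$, and $g(\theta)=\infty$ otherwise. The proximal point of $\gamma g$ at $(z_1,z_2,z_3)$ has $v=z_3$, and its $(x,w)$ minimizes
$$\tfrac12\|z_1-x\|^2+\tfrac12\|z_2-v_0-\eta w\|^2+\gamma w_1$$
over $Q$. As $\eta\to0$, the middle term tends to a constant uniformly on $Q$. So the proximal point tends to $(\operatorname{prox}_{\gamma f}(z_1),v_0,z_3)$, and
$$\rho_g(\gamma)\to\rho_f(\gamma)+(m-\tau)+(p-m)=p+\rho_f(\gamma)-\tau .$$

*Step 3.* Fix $\eta$. Then $g$ is an affine function $\ell_0$ restricted by at most $3m$ affine constraints $\ell_j\le0$. Replace it by $\ell_0+K\sum_j(|\ell_j|+\ell_j)$. As $K\to\infty$, the proximal points stay bounded and their limit points are feasible and optimal, so they converge to that of $\gamma g$.

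For fixed $K$, the new function is $\ell+\sum_j|K\ell_j|$ with $\ell$ affine. Replace $\ell$ by $|\ell+K'|$. Since $|\ell+K'|-K'\ge\ell$, with equality where $\ell\ge-K'$, any given proximal point is unchanged for large $K'$. We have reached a sum of at most $3m+1$ absolute values of affine functions.

*Step 4.* Write each term $|\ell|$ as $|\ell/2|+|-\ell/2|$, and add zero terms to make $p$ in all. This gives a function (1) with $\mathbf 1^{\mathsf T}L=0$. Its proximal points depend continuously on $L$. We may therefore perturb $L$ to have rank $p-1$, keeping $\mathbf 1^{\mathsf T}L=0$.

Let $u$ be a unit null vector of $L$, and $L^+$ the Moore–Penrose inverse. For $t>0$,
$$(L+t\mathbf 1u^{\mathsf T})^{-1}=L^++\frac{u\mathbf 1^{\mathsf T}}{pt}.$$
Every column of this matrix has length $(1+o(1))/(pt)$ as $t\to0$. So there are diagonal matrices $\Lambda_t\to I$ such that $L_t=\Lambda_t(L+t\mathbf 1u^{\mathsf T})$ has an inverse with columns of equal length. Since $L_t\to L$, this proves Lemma 2.

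Columns of equal length can be given unit length by rescaling $X$, $\beta^0$ and $\gamma$ by common factors. This does not affect windows or alternations.

We next need small descriptions of functions with many knots. The *interpolant* of a convex function at given nodes is its piecewise linear interpolant, set to $\infty$ outside the range of the nodes.

We use the theorem of Yannakakis (1991). The slack matrix of a polygon records the slack of each vertex in the inequality defining each edge. The theorem says that the least number of facets of a polyhedron projecting onto the polygon equals the non-negative rank of this matrix. This number is comparable to our notion of size.

**Lemma 3.** *Let $q>1$ and $N=2^k$ with $k\ge1$. The following bounds hold with absolute constants.*

(a) *The interpolant of $1/u$ at $q^{-N},\dots,q^{-1},1$ has size $O(k)$.*

(b) *For $J\ge1$, the interpolant of $u^{2^J}$ at $1,q,\dots,q^N$ has size $O(Jk)$.*

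(c) *Let $q^N=1+h$, and let $P(u)=\sum_{j=0}^\nu b_j(u-1)^j$, with $\nu\ge2$, satisfy*
$$\sum_{j=3}^\nu\binom j2|b_j|h^{j-2}<b_2.\tag{4}$$
*Then $P$ is strictly convex on $[1,1+h]$, and its interpolant at $1,q,\dots,q^N$ has size $O(\nu k)$.*

**Proof.** Let $\mathcal K_l\subset\mathbb R^3$ be the cone generated by $g_i=(1,q^i,q^{2i})$, $0\le i\le l$. Put $b=q^{2l}$, and define $\mathcal Tx=(x_2/b,\,x_1,\,bx_0)$ for $x=(x_0,x_1,x_2)$. Then
$$\mathcal Tg_i=q^{2i-2l}g_{2l-i},\qquad \mathcal Tx-x=(bx_0-x_2)(-1/b,0,1),$$
and $bx_0-x_2\ge0$ on $\mathcal K_l$. Consequently
$$\mathcal K_{2l}=\{x+t(-1/b,0,1):\ x\in\mathcal K_l,\ 0\le t\le bx_0-x_2\}.$$
Indeed, the right side is a convex cone that contains all the generators of $\mathcal K_{2l}$, and it is the union of the segments $[x,\mathcal Tx]\subset\mathcal K_{2l}$. Each doubling adds a bounded number of variables and inequalities, so $\mathcal K_N$ has size $O(k)$.

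The section $x_1=1$ is the polygon with vertices $(q^{-i},q^i)$. Adding a vertical ray gives (a).

The section $x_0=1$ is the polygon with vertices $(q^i,q^{2i})$, which gives (b) for $J=1$. For general $J$, let $F_j$ interpolate $u^2$ at the nodes $q^{2^ji}$. It maps each interval between its nodes affinely onto the corresponding interval for $F_{j+1}$. The required interpolant is thus $F_{J-1}\circ\dots\circ F_0$. These functions are increasing on their domains, so the inequalities $t_{j+1}\ge F_j(t_j)$, with $t_0=u$, describe its epigraph. This gives (b).

For (c), let $u,\zeta,\zeta'\in[1,1+h]$. The second divided difference of $(u-1)^j$ at these points is a sum of $\binom j2$ monomials of degree $j-2$ in $u-1,\zeta-1,\zeta'-1$. With $\xi=(u-1)/h$, condition (4) therefore gives
$$P[u,\zeta,\zeta']=\sum_{l=0}^{\nu-2}\alpha_l\xi^l,\qquad \alpha_0>\sum_{l\ge1}|\alpha_l|,$$
where the $\alpha_l$ depend only on $(\zeta,\zeta')$. In particular, $P$ is strictly convex. Also, $P[u,\zeta,\zeta']$ is a combination of the non-negative functions $1$, $\xi^l$ and $1-\xi^l$, with non-negative coefficients depending only on $(\zeta,\zeta')$. As a matrix indexed by $u$ and $(\zeta,\zeta')$, it has non-negative rank at most $2\nu$.

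Consider the polygon with vertices $(q^i,P(q^i))$. The slack of the vertex at $u$ in the edge joining the vertices at $\zeta,\zeta'$ is
$$|(u-\zeta)(u-\zeta')|\ P[u,\zeta,\zeta'].$$
The first factor is the slack matrix of the polygon with vertices $(q^i,q^{2i})$, so it has non-negative rank $O(k)$. Non-negative rank is submultiplicative under entrywise products, as used by Bogomolov *et al.* (2015). A second application of Yannakakis's theorem proves Lemma 3.

### 2.4. Exponentially many windows

We use two coordinates, each held above a barrier that advances in steps as $\gamma$ grows. One barrier raises the risk and the other lowers it. They take turns, and each step outweighs all earlier ones.

**Proof of Theorem 1.** Put $t=10^{-4}$ and $N=2^k$. Let $F_0$ be the interpolant of $1/u$ at $t^{2N},\dots,t^2,1$, modified to equal 1 for $u\ge1$. Let $F_1(u)=F_0(u/t)/t$, which interpolates $1/u$ at $t^{2N+1},\dots,t^3,t$. Define
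$$f(x_0,x_1)=F_0(x_0-2)+F_1(x_1+2).$$
By Lemma 3(a), $f$ has size $O(k)$.

Consider one coordinate, with penalty $F(x-s)$ and proximal point $x\ge s$. Take $|F'|=\infty$ to the left of the domain of $F$. For almost every $u>0$,
$$\Pr(x>s+u)=1-\Phi(s+u-\gamma|F'(u)|).$$
Use $\mathrm Ex^2=s^2+\int_0^\infty2(s+u)\Pr(x>s+u)\,du$, and subtract the same formula for $\max(Z,s)$. This gives
$$\mathrm Ex^2-\mathrm E\max(Z,s)^2=\int_0^12(s+u)\{\Phi(s+u)-\Phi(s+u-\gamma|F'(u)|)\}\,du.\tag{5}$$
For $s=\pm2$, the integral has the sign of $s$. Its absolute value lies between $2\phi(3)I_F(\gamma)$ and $6I_F(\gamma)$, where
$$I_F(\gamma)=\int_0^1\min(1,\gamma|F'(u)|)\,du.$$
By symmetry, $\mathrm E\max(Z,2)^2+\mathrm E\max(Z,-2)^2=\mathrm EZ^2+4=5$. So $\rho_f(\gamma)-5$ is the sum of the two integrals (5).

Take $\gamma=t^{2j+2}$, with $0\le j\le2N$. Let $F$ be the one of $F_0,F_1$ that has $t^j$ as a node, and let $\tilde F$ be the other. For $u<t^j$ we have $|F'(u)|\ge t^{-2j-2}$, so $I_F(\gamma)\ge t^j$. On the other hand,
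$$I_{\tilde F}(\gamma)\le t^{j+1}+\gamma\tilde F(t^{j+1})=2t^{j+1}.$$
Since $12t<2\phi(3)$, the difference $\rho_f(t^{2j+2})-5$ is non-zero and has sign $(-1)^j$.

Apply Lemma 2 with $\tau=5$ and with $\delta$ smaller than all these differences. For every $p\ge Ck$ we obtain a model with at least $2^k$ windows. This proves Theorem 1.

### 2.5. Proof of the sharp lower bound

The construction has three blocks. The first is confined to an $\ell_1$ ball whose radius alternates between $T$ and $T+a$, which moves the risk by an amount of order $a$. Each enlargement of the ball is paid for by pushing a single coordinate, the third block, away from its true value. The second block is clipped more and more tightly, and its gain cancels the accumulated payments.

**Proof of Theorem 2(ii).** For scalar $Z$, let $\chi(u)=\mathrm E\min(Z^2,u^2)$. Then $\chi'(u)=4u\{1-\Phi(u)\}$, so $\chi(1)\approx0.516$, $\chi'(1)\approx0.635$ and $\chi''(1)\approx-0.333$. The function $(3-\chi)^{1/2}$ is analytic near 1, with Taylor coefficients $b_0\approx1.58$, $b_1\approx-0.20$ and $b_2\approx0.04$.

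We can therefore fix an absolute constant $h\in(0,1)$ such that each of its Taylor polynomials $P$ of degree $\nu\ge2$ satisfies (4) and, on $[1,1+h]$,
$$1\le P\le2,\qquad -1\le P'\le-\tfrac1{10},\qquad |P^2+\chi-3|\le C2^{-\nu}.$$

Let $d=\lfloor\alpha p\rfloor$, where the absolute constant $\alpha\in(0,1)$ is chosen at the end. The constant $c$ in the theorem is taken small, and $p$ large, depending on $\alpha$. Put
$$a=16\epsilon p,\qquad T=d\sqrt{2/\pi}-a,\qquad \lambda=\frac{4(a+\sqrt d)}d,\qquad \kappa=\frac{2\lambda}{\sqrt d}.$$
We may assume that $\lambda\le1/200$, so that $T\ge d/2$, and that $a\ge e^{-d/4}$. Choose $\nu=O(\log(1/\epsilon))$ so that
$$d\,|P^2+\chi-3|\le a/100\qquad\text{on }[1,1+h].\tag{6}$$

Let $N=2^k$ be the largest power of two not exceeding $d\log(1+h)/(20a\lambda)$. Then $2\le N\le\epsilon^{-2}$, and
$$N\ge c\min(\epsilon^{-2},\sqrt p/\epsilon).\tag{7}$$
Put $q=(1+h)^{1/N}$ and $u_i=q^i$. Let $S$ be $\sqrt d$ times the interpolant of $P$ at $u_0,\dots,u_N$. It is convex, decreasing and $\sqrt d$-Lipschitz on $[1,1+h]$, with values in $[\sqrt d,2\sqrt d]$. The choice of $N$ gives
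$$S(u_{i-1})-S(u_i)\ge\frac{\sqrt d\,\log(1+h)}{10N}\ge\kappa a.\tag{8}$$

For $u,v\in[1,1+h]$, let $\mathcal C(u,v)$ be the set of $\theta=(x,x',s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that, for some $\omega\in[0,a]$,
$$\|x\|_1\le T+\omega,\qquad\|x'\|_\infty\le u,\qquad s\ge S(u)+\kappa\omega,\qquad s\ge S(v).$$
These sets grow with $u$ and $v$. The constraints are jointly convex in $(\theta,\omega,u,v)$, and by Lemma 3(c) they have size $O(d+\nu k)$. Let $H(u,v)$ be the expected squared norm of the projection of $Z$ on $\mathcal C(u,v)$.

**Lemma 4.** *There is $\tau\in[0,4d]$ such that, for $1\le i\le N$,*
$$H(u_i,u_i)\le\tau-a/8,\qquad H(u_i,u_{i-1})\ge\tau+a/8 .$$

**Proof.** Split $Z$ as $(Z_1,Z_2,Z_3)$. Let $x(t)$ be the projection of $Z_1$ on the $\ell_1$ ball of radius $t$. It is obtained by soft thresholding, so $\|x(t)\|$ is non-decreasing in $t$. Put $B=\mathrm E\|x(T+a)\|^2\le d$.

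By (8), $\mathcal C(u_i,u_{i-1})$ is the product of the ball of radius $T+a$, the cube $[-u_i,u_i]^d$ and the half-line $[S(u_{i-1}),\infty)$. Hence, by (6),
$$H(u_i,u_{i-1})\ge B+d\chi(u_i)+S(u_i)^2\ge B+3d-a/100.\tag{9}$$

Now project on $\mathcal C(u_i,u_i)$, and write $S=S(u_i)$. The second block again contributes $d\chi(u_i)$. The other two are $x(T+\omega)$ and $s=\max(Z_3,S+\kappa\omega)$, where $\omega\in[0,a]$ minimizes the convex function
$$\tfrac12\|Z_1-x(T+\omega)\|^2+\tfrac12(S+\kappa\omega-Z_3)_+^2.\tag{10}$$
We have $\kappa a(2S+\kappa a)\le5\sqrt d\,\kappa a=10\lambda a\le a/20$. Also $\mathrm E\{Z_3^2\,\mathrm I(Z_3\ge\sqrt d)\}\le a/100$ for large $d$, because $a\ge e^{-d/4}$. Thus
$$\mathrm Es^2\le S^2+a/20+a/100.\tag{11}$$

Let $\mathcal E$ be the event that all of the following hold:

- $0\le\|Z_1\|_1-d\sqrt{2/\pi}\le\sqrt d$;
- at least $d/4$ components of $Z_1$ exceed 1 in absolute value;
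- $Z_3\le\sqrt d/2$.

By the central limit theorem and the law of large numbers, $\Pr(\mathcal E)\to\Phi((1-2/\pi)^{-1/2})-\frac12>0.45$. So $\Pr(\mathcal E)\ge0.4$ for large $d$.

On $\mathcal E$, soft thresholding at $\lambda$ reduces $\|Z_1\|_1$ by at least $\lambda d/4=a+\sqrt d$. The threshold $\lambda'$ that produces $x(T)$ is therefore at most $\lambda$. The right derivative of (10) at zero is
$$-\lambda'+\kappa(S-Z_3)\ge-\lambda+\kappa\sqrt d/2=0,$$
so $\omega=0$ on $\mathcal E$.

Still on $\mathcal E$, the $\ell_1$ norms of $x(T)$ and $x(T+a)$ are exactly $T$ and $T+a$. Their thresholds must then differ by at least $a/d$. Every non-zero component of $x(T)$ grows in absolute value by this difference, and so
$$\|x(T+a)\|^2-\|x(T)\|^2\ge2Ta/d\ge a .$$
Off $\mathcal E$, we use $\|x(T+\omega)\|\le\|x(T+a)\|$. Together with (6) and (11), this gives
$$H(u_i,u_i)\le B-0.4a+3d+0.07a .$$
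In view of (9), $\tau=B+3d-a/6$ has the required properties. This proves Lemma 4.

It remains to find one penalty whose path visits these $2N$ sets in order. Let $F$ be the interpolant of $u^{2^J}$ at $u_0,\dots,u_N$. Define $A$ by $A^4=q^{2^J}$, so that $F(u_i)=A^{4i}$. Since $\log A=2^{J-k-2}\log(1+h)$, we can arrange that $A\ge(p/\epsilon)^{10}$ with $J=O(\log(p/\epsilon))$. Set
$$f(\theta)=\min\{F(u)+A^2F(v):\ \theta\in\mathcal C(u,v)\}.$$
By Lemma 3(b), this convex function has size at most
$$m=\lceil C_1\{d+\log^2(p/\epsilon)\}\rceil,$$
where $C_1\ge4$ is absolute and does not depend on $\alpha$.

**Lemma 5.** *For $1\le i\le N$,*
$$|\rho_f(A^{-4i-3})-H(u_i,u_i)|\le a/32,\qquad|\rho_f(A^{-4i-1})-H(u_i,u_{i-1})|\le a/32 .$$

**Proof.** Let $(\gamma,j)$ be $(A^{-4i-3},i)$ or $(A^{-4i-1},i-1)$, and write $\mathcal C=\mathcal C(u_i,u_j)$. In both cases, $\gamma f\le A^{-1}+A^{-3}$ on $\mathcal C$.

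To the right of any node $u_l$, the slope of $F$ is at least $A^{4l+4}/2$. In both cases, therefore,
$$\gamma\{F(u)+A^2F(v)\}\ge\tfrac12A\{(u-u_i)_++(v-u_j)_+\}.$$
A point of $\mathcal C(u,v)$ can be moved into $\mathcal C$ by clipping $x'$ and raising $s$. The distance moved is at most $2\sqrt d\,\{(u-u_i)_++(v-u_j)_+\}$. With $\eta=4\sqrt d/A$, we conclude that
$$\gamma f\le\eta\ \text{ on }\mathcal C,\qquad\gamma f\ge\operatorname{dist}(\cdot,\mathcal C)/\eta\ \text{ everywhere}.$$

Let $\theta=\operatorname{prox}_{\gamma f}(z)$, and let $\theta'$ be the projection of $z$ on $\mathcal C$. Put $\ell=\|z-\theta'\|$, $\Delta=\|\theta-\theta'\|$ and $e=\operatorname{dist}(\theta,\mathcal C)\le\Delta$. Strong convexity of the proximal objective gives
$$\tfrac12\|z-\theta\|^2+e/\eta+\tfrac12\Delta^2\le\tfrac12\ell^2+\eta .$$
The triangle inequality gives $\|z-\theta\|^2\ge\ell^2-2\ell e$. Hence
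$$\tfrac12\Delta^2\le\eta+(\ell-1/\eta)e\le\eta+\tfrac14\eta\ell^2\Delta,$$
and so $\Delta\le\sqrt{2\eta}+\eta\ell^2/2$.

The set $\mathcal C$ contains $(0,0,2\sqrt d)$, so $\ell\le\|z\|+2\sqrt d$. For $z=Z$ it follows that
$$\mathrm E\|\theta'\|^2\le Cd,\qquad\mathrm E\Delta^2\le C(\eta+\eta^2d^2).$$
Since $A\ge(p/\epsilon)^{10}$, the two risks differ by at most $C\epsilon/p$. This is below $a/32$ for large $p$, which proves Lemma 5.

Choose $\alpha=1/(12C_1)$. If $c$ is small, $p$ is large and $\log(1/\epsilon)\le c\sqrt p$, then $p\ge6m+2$. Also $\tau\le4d\le m$. Apply Lemma 2 with $\delta=a/32$ at the $2N$ points
$$A^{-4N-3}<A^{-4N-1}<\dots<A^{-7}<A^{-5}.$$
By Lemmas 4 and 5, the excess risk $R(\gamma)-R(0)$ at these points is alternately at most $-a/16$ and at least $a/16$. Since $a/16=\epsilon R(0)$, the model has $N$ alternations with margin $\epsilon$. By (7), the proof of Theorem 2 is complete.

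**Proof of the Corollary.** For a design of full column rank, the expected divergence of the Lasso fit equals the expected number of non-zero coefficients (Zou, Hastie & Tibshirani, 2007, Theorem 1). So $\mathrm{df}=p-D$, and the upper bound is Lemma 1.

For the lower bound, apply Theorem 2(ii) with $\epsilon=p^{-1/2}$, which gives $N\ge cp$. Take $\gamma_*=\gamma_{2N-1}$. As in Section 2.2, $\mathrm{df}$ falls by at least $\sqrt p/2$ on each of $N$ disjoint subintervals of $[0,\gamma_*]$. Because $0\le\mathrm{df}\le p$, its increases on the intervening intervals add up to at least $N\sqrt p/2-p$. This is of order $p^{3/2}$.
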